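\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\poly}{\mathrm{poly}}
\title{Maximum-Profit Routing with Variable Supply over a Fixed Horizon:
a PTAS for Fixed Fleets and Conditionally Tight Bounds for Arbitrary Fleets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Maximum-Profit Routing Problem with Variable Supply (MPRP-VS), in which $m$ capacitated vehicles collect linearly growing supplies in the plane. Time windows have integer endpoints in $[0,T]$, the horizon $T$ is a constant, and vehicles may wait. Armaselu (2020) stated an approximation ratio of $5.5\log T\,(1+\epsilon)(1+\frac{1}{1+\sqrt m})^2$. Our main result is a deterministic polynomial-time $(1+\epsilon)$-approximation for every fixed $m$ and $T$, which violates no window or capacity. For fixed $T$ and arbitrary $m$ we obtain the ratio $O(\min\{T,1/\mu\})$, where $\mu$ is the ratio of profit to reward in an optimal solution. Our ratio is at most $5.3$ if $\mu\ge 1/3$. The order $\min\{T,1/\mu\}$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also show that the earlier logarithmic ratio cannot hold for arbitrary $m$ unless $\mathrm P=\mathrm{NP}$.
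\end{abstract}

\section{Introduction}

This paper concerns the Maximum-Profit Routing Problem with Variable Supply (MPRP-VS) of Armaselu \cite{A20}. An instance has a depot $D$ and a set $S$ of $n$ sites in the Euclidean plane. Site $s_i$ has a positive integer rate $\rho_i$ and a window $[e_i,l_i]$ with integer endpoints in $[0,T]$, where $T$ is a constant. A visit must occur at a time $t\in[e_i,l_i]$, and it collects $q_i(t)=\rho_i(t-e_i)$. There are $m$ unit-speed vehicles of integer capacity $Q$. We seek site-disjoint tours through $D$ that maximize the \emph{profit}, which is the quantity collected (the \emph{reward}) less the distance driven (the \emph{cost}).

Theorem 5 of \cite{A20} states a ratio of about $5.5\log T\,(1+\epsilon)(1+\frac1{1+\sqrt m})^2$, in time $O((n/\epsilon^2)^{11})$. It assumes that the peak supplies $q_i(l_i)$ are within a constant factor $\alpha$ of one another. We know of no later improvement for MPRP-VS.

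\subsection{Related work}

Armaselu and Daescu \cite{AD} introduced the version with constant supplies (MPRP). Their $O(\log T)$ bounds assume that distances are small compared with supplies. Armaselu \cite{A21} later considered variants in which several vehicles may serve one site.

If only the reward counts, the closest problem is orienteering with time windows. Bansal et al.\ \cite{BBCM} gave an $O(\log^2 n)$-approximation. Chekuri and Kumar \cite{CK} gave a constant factor for a constant number of distinct windows. Zhao and Xiao \cite{ZX} recently obtained $O(\sqrt{\log n/\log\log n})$ for arbitrary windows, with a matching conditional lower bound in general metrics. Such guarantees do not survive the subtraction of costs. Feigenbaum et al.\ \cite{FPS} showed that reward minus cost has no constant-factor approximation for trees in general networks unless $\mathrm P=\mathrm{NP}$.

For Euclidean orienteering without windows, Chen and Har-Peled \cite{CH} gave a polynomial-time approximation scheme (PTAS). Bock and Sanit\`a \cite{BS} treated the capacitated version. Gottlieb et al.\ \cite{GKR} gave a faster scheme, using a subroutine that finds several paths with prescribed endpoints and controls their \emph{total} length. That subroutine is the closest precursor of our Lemma 4, which controls each length separately.

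We use several ideas from earlier work. Random dissections and patching are due to Arora \cite{Arora}. Charging patches to gaps between neighboring crossings follows Kisfaludi-Bak et al.\ \cite{KNW}. The excess of a path was introduced by Blum et al.\ \cite{Blum}. Removing a subpath of largest excess appears in \cite{BBCM,CH}, and choosing axes so that the excess pays for backward edges appears in \cite{GKR}. Section 4 uses the distorted greedy method of Harshaw et al.\ \cite{HFWK}; see also \cite{Deng} for its trade-off between reward and cost.

\subsection{Challenges}

First, the profit can be a tiny difference of two much larger numbers. Approximating reward and cost separately then gives no guarantee.

Second, a deadline may leave almost no slack. Paths with very different amounts of slack compete for the same sites, and slack on one path cannot pay for a detour on another.

Third, changing the time of a visit changes the quantity collected. It can therefore destroy the reward or overload the vehicle.

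\subsection{Our contributions}

We prove three results. In each of them $T$ is fixed, and the algorithms need no assumption on $\alpha$.

\begin{enumerate}
\item For every fixed $m$, MPRP-VS has a deterministic PTAS (Theorem 6).

\item For arbitrary $m$, there is a deterministic polynomial-time algorithm with ratio $\min\{16T+5,\,(1+\epsilon)G(\mu)\}$ (Theorem 9). Here the \emph{margin} $\mu$ is the profit of an optimal solution divided by its reward. The function $G$ is nonincreasing, with $G(\mu)\le 2/\mu$, $G(1/3)<5.3$ and $G(1)=e/(e-1)$.

\item For arbitrary $m$, a ratio of $\Omega(T/\log T)$ is unavoidable unless $\mathrm P=\mathrm{NP}$, and $\Omega(\min\{T,1/\mu\})$ is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the Exponential Time Hypothesis (ETH), any finite ratio requires a running time whose exponent grows with $T$, even for one vehicle (Theorem 13).
\end{enumerate}

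Thus the ratio of \cite{A20} improves to $1+\epsilon$ for fixed fleets, and to a constant independent of $T$ for arbitrary fleets with margin bounded below. Without either restriction, our ratio $16T+5$ is asymptotically larger than the one stated in \cite{A20}. This is necessary. The bound $\Omega(T/\log T)$ holds already for $\alpha=1$, so Theorem 5 of \cite{A20} is false for large $T$ unless $\mathrm P=\mathrm{NP}$. The proof of Lemma 3 there uses $Q^*/c-L^*\ge (Q^*-L^*)/c$, which fails for $c>1$ and $L^*>0$.

Section 2 fixes the model and simplifies optimal solutions. Sections 3 and 4 treat fixed and arbitrary fleets. Section 5 proves the lower bounds, and Section 6 lists open questions.

\section{Preliminaries}

Coordinates are rational, and $|I|$ denotes the bit length of the instance. We may assume $m\le n$, $T\ge1$ and $0<\epsilon\le 1$. A \emph{route} $r$ is a sequence of distinct sites $i_1,\dots,i_h$, with visiting times such that
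\begin{gather*}
t_{i_1}\ge d(D,s_{i_1}),\qquad t_{i_{j+1}}-t_{i_j}\ge d(s_{i_j},s_{i_{j+1}}),\qquad e_{i_j}\le t_{i_j}\le l_{i_j},\\
R(r):=\sum_{i\in r}q_i(t_i)\le Q .
\end{gather*}
Its cost $C(r)$ is the length of the closed tour through $D$, and its profit is $P(r)=R(r)-C(r)$. A \emph{solution} consists of at most $m$ site-disjoint routes. This is Formulation 1 of \cite{A20}, with vehicles available from time $0$. The travel constraint is printed there with the opposite inequality; we use the direction required by unit speed.

Every route has $C(r)\le 2T$. Deleting sites while keeping the other visiting times preserves feasibility and does not increase the cost.

Call a nonempty route \emph{regular} if $\sum_{i\in r}\rho_i\le 4R(r)$. Such a route has at most $4R(r)$ sites, so $R(r)\ge 1/4$. A \emph{singleton} is a route with one site.

\medskip
\textbf{Lemma 1}. Every route of positive reward can be replaced by a regular route or a singleton on a subset of its sites, with the same reward and no greater cost.

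\textbf{Proof}. Let $R$ be the reward, and delete the sites that yield nothing. The remaining sites have $l_i\ge e_i+1$. Call a site \emph{young} if $t_i-e_i\le 1/2$. The other sites have total rate at most $2R$. If the young sites also have total rate at most $2R$, the route is regular.

Otherwise, keep only an inclusion-minimal set $Y$ of young sites of total rate at least $2R$. If $|Y|\ge2$, then $Y$ is a union of two proper subsets, so its rate is below $4R$. Delay all visits to $Y$ by the same $x\in[0,1/2]$. This respects the windows and the travel times. The reward is at most $R$ for $x=0$ and at least $R$ for $x=1/2$, so it equals $R$ for some $x$. \qed

\medskip
\textbf{Lemma 2}. Given a sequence of $h$ sites, $O(h)$ arithmetic operations suffice to find its most profitable feasible schedule or to decide that it has none.

\textbf{Proof}. Ignore the capacity at first. The feasible time vectors form a convex set. If this set is nonempty, a forward pass finds its coordinatewise least member and a backward pass finds its greatest. Let their rewards be $R^-$ and $R^+$. If $R^->Q$, the sequence is infeasible. Otherwise a convex combination of the two attains the best reward, $\min\{Q,R^+\}$. \qed

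\medskip
Fix an optimal solution, with profit $P^*$ and reward $R^*$. We assume $P^*>0$, since otherwise the empty solution is optimal. By Lemma 1, we may take all its routes to be regular or singletons of positive reward, without changing $R^*$. Such an optimal singleton collects $\min\{Q,q_i(l_i)\}\ge1$. Hence $R^*\ge1/4$.

Call a route \emph{short} if it has at most $16T$ sites, and \emph{long} otherwise. A long route $r$ of our optimal solution is regular, so
\begin{equation}\label{eq:long}
R(r)>4T\ge 2C(r),\qquad\text{and therefore}\qquad R(r)\le 2P(r).
\end{equation}

Throughout, $\delta$ is the reciprocal of a positive even integer.

\section{Fixed-fleet case}

Short routes can be enumerated. For long routes, \eqref{eq:long} lets us give up a small fraction of the reward, provided that the cost does not increase and all constraints still hold. We achieve this in three steps.

\subsection{Decomposing the sites into boxes}

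Fix orthonormal axes and a finite set $X$ of numbered points, which may coincide. Order $X$ by each coordinate, breaking ties by number. A \emph{box} is a nonempty intersection of an interval of the first order with an interval of the second. There are $O(|X|^4)$ boxes. A \emph{hierarchy} is a binary tree of boxes with root $X$, in which every box with more than one point is partitioned by its two children.

For a path $\pi$ from $a$ to $b$, let $|\pi|$ be its length, and put
\[
\beta(\pi)=\sum_{(x,x')\in\pi}\|x'-x\|_1-\|b-a\|_1 .
\]

\textbf{Lemma 3}. Let $\pi_1,\dots,\pi_p$ be paths on $X$, each with at least two vertices, and let $g$ be a positive integer. There are a hierarchy and paths $\pi'_j$, with the same vertices and endpoints as $\pi_j$, such that for every $j$:

(a) $|\pi_j'|\le|\pi_j|+16p\,\beta(\pi_j)/g$;

(b) for each box $U$ of the hierarchy, at most $8g+16$ edges of $\pi_j'$ have exactly one end in $U$.

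\textbf{Proof}. We may assume that no two points share a coordinate. Indeed, move point $i$ by $(i\eta,i\eta)$ and let $\eta\downarrow0$. For small $\eta$ the boxes are unchanged. There are finitely many hierarchies and reorderings, and both sides of (a) are continuous in $\eta$.

\emph{Dissection.} Suppose $X\subset(0,\Lambda)^2$. Take the square of side $2\Lambda$ centered at a uniformly random point $(\xi_1,\xi_2)\in[0,\Lambda]^2$. Put $\Lambda_h=\Lambda/2^h$. In round $h=0,1,\dots$, halve each current square by a vertical cut, and then halve each half by a horizontal cut. Stop when the squares have diameter below the least distance in $X$. Call all the squares and halves \emph{cells}. Their distinct nonempty intersections with $X$ form a hierarchy. Almost surely, no point lies on a cut and no path passes through a corner of a cell.

\emph{Patching.} Treat each path $\pi$ separately. On each cut $\sigma$, list the crossings of $\pi$ in order, with multiplicity. Link two neighboring crossings if their distance is at most $|\sigma|/g$. The maximal linked chains form at most $g$ \emph{groups}.

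Break $\pi$ at every crossing $z$. This creates two vertices $z^-,z^+$ located at $z$, which we assign to the final squares on the two sides of the cut. For each group $z_1,\dots,z_c$, add the \emph{bridge}
\[
z_c^-,\dots,z_1^-,z_1^+,\dots,z_c^+,
\]
and double its edges in positions $2,4,\dots,2c-2$. The added length is at most four times the span of the group. The resulting multigraph is connected, and only the endpoints of $\pi$ have odd degree. Take an Euler walk and shortcut it to a path $\pi'$ on the original vertices, with the same endpoints.

Consider an edge of the multigraph with exactly one end assigned inside a cell $Z$. It belongs to a bridge on one of the at most four cuts that contain a side of $Z$. Each of these cuts contributes at most $g$ edges $z_1^-z_1^+$, and at most two edges that pass over a corner of $Z$. Multiplicities are at most two, so there are at most $8(g+2)$ such edges. Shortcutting cannot increase the number of transitions between the inside and the outside of $Z$. This proves (b).

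\emph{Added length.} Let $\Gamma(x)$ be the multiset of gaps between consecutive crossings of $\pi$ with the vertical line at $x$. The vertical cuts of round $h$ have length $2\Lambda_h$ and lie on the lines $\xi_1+\Lambda_h\mathbb Z$. Hence the expected total span of the groups on vertical cuts is at most
\[
\int\sum_{\gamma\in\Gamma(x)}\ \sum_{h:\,\Lambda_h\ge g\gamma/2}\frac{\gamma}{\Lambda_h}\,dx\ \le\ \frac4g\int|\Gamma(x)|\,dx .
\]
A line that meets $\pi$ has one gap fewer than it has crossings. The last integral is therefore at most the total horizontal movement of $\pi$ minus the horizontal distance between its endpoints. The same argument applies to the horizontal cuts, which are shorter.

So the length $A_j$ added to $\pi_j$ has expectation at most $16\beta(\pi_j)/g$. If $\beta(\pi_j)=0$, then $A_j=0$ almost surely. Over the other paths, $\sum_j A_j/\beta(\pi_j)$ has expectation at most $16p/g$. Any outcome not exceeding this bound gives (a) for all $j$. \qed

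\subsection{Finding disjoint paths}

Suppose we are given $p$ terminal pairs $(a_j,b_j)$, sets $S_j\subseteq S$, and weights $v_j,w_j:S_j\to\{0,\dots,W\}$. A \emph{system} consists of paths $\pi_j$ from $a_j$ to $b_j$, with inner vertices in $S_j$, such that no site is an inner vertex twice. The weight of a path is the sum over its inner vertices.

\medskip
\textbf{Lemma 4}. In time $(|I|+W)^{\poly(p/\delta)}$ we can compute a list of systems with the following property. For every system $(\pi_j)$, some listed system $(\pi_j')$ satisfies, for all $j$,
\[
|\pi'_j|\le|\pi_j|,\qquad w_j(\pi'_j)\le w_j(\pi_j),\qquad v_j(\pi'_j)\ge(1-\delta)v_j(\pi_j).
\]

\textbf{Proof}. We first modify the given system. We then show that a dynamic program finds a system as good as the modified one.

\emph{Creating slack.} For $h=1,\dots,1/\delta-1$, split $\pi_j$ at the first vertex, if any, at which the accumulated $v_j$-weight exceeds $h\delta v_j(\pi_j)$. This gives at most $1/\delta$ \emph{legs}, each with inner weight at most $\delta v_j(\pi_j)$. Let $p'\le p/\delta$ be the total number of legs.

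For a leg from $a$ to $b$, let $u$ be the unit vector in direction $b-a$, or $(1,0)$ if the endpoints coincide. The \emph{reduced length} of an edge with vector $\Delta$ is
\[
\bar d(\Delta)=|\Delta|-\langle\Delta,u\rangle\ge0 .
\]
Along any path from $a$ to $b$, the reduced lengths sum to the \emph{excess}, which is the length minus $|b-a|$.

Let $E_j$ be the largest excess of a leg of $\pi_j$, and replace one such leg by a single edge. This saves length $E_j$, loses at most $\delta v_j(\pi_j)$, and does not increase the $w_j$-weight. Let $f_j$ be the largest reduced length of an edge of the removed leg. Then $E_j/(n+1)\le f_j\le E_j$.

\emph{Choosing axes.} Put $H=p'+1$ and $\phi=1/(5H)$. Consider the $H$ orthonormal frames whose first axes have slopes $0,1/H,\dots,(H-1)/H$. Their angles differ by at least $1/(2H)$ modulo a right angle. Each leg direction is thus at an angle less than $1/(4H)$ from an axis of at most one frame. So in some frame, every leg has $|u_1|,|u_2|\ge\sin\frac1{4H}\ge\phi$.

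In this frame, an edge with $\Delta_1u_1<0$ satisfies
\[
\bar d(\Delta)\ge|\Delta|(1-|u_2|)\ge\phi^2|\Delta_1|/2 .
\]
The horizontal part of $\beta$ is twice the sum of $|\Delta_1|$ over these edges. The vertical part is symmetric. Every leg of the modified $\pi_j$ therefore has $\beta\le8E_j/\phi^2$.

Give each leg private copies of its endpoints. Let $X$ consist of these copies and the sites that are not split vertices. Apply Lemma 3 to all legs, with $g=\lceil256p'/(\delta\phi^2)\rceil$. Each leg of $\pi_j$ becomes longer by at most $\delta E_j/2$.

\emph{Rounding.} Put $\nu_j=\delta f_j/(2n+2)$. In a leg of $\pi_j$, give an edge the \emph{index} $\lceil\bar d(\Delta)/\nu_j\rceil$. If $\nu_j=0$, then $E_j=0$; in that case allow only edges with $\bar d=0$, and give them index $0$. The \emph{padded length} of an edge is $\langle\Delta,u\rangle$ plus $\nu_j$ times its index. It is at least the true length.

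Padding adds at most $\delta E_j/2$ to a leg. The padded length of the whole modified path is thus at most
\[
|\pi_j|-E_j+\tfrac1\delta\cdot\delta E_j=|\pi_j| .
\]
The indices on one leg sum to at most $K=4(n+1)^2/\delta$. This sum and the endpoints determine the padded length of the leg.

\emph{Dynamic program.} Enumerate the split vertices, the frame, and for each $j$ the leg and edge that define $f_j$. A \emph{partial solution} in a box $U$ gives each leg at most $4g+9$ directed paths in $U$, possibly single vertices. These paths use only the endpoint copies and permitted sites of that leg, and have total index at most $K$. All paths, over all legs, are vertex-disjoint. The \emph{signature} of a partial solution records, for each leg, the pairs of first and last vertices of its paths, its total index, and its two total weights. Endpoint copies have weight zero here. There are $(n+W+2)^{\poly(p/\delta)}$ signatures.

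Process the boxes in order of size, storing one partial solution for each signature found. For a one-point box, try all possibilities. For a larger box, try every partition into two boxes and every pair of stored solutions. For each pair, try every way of concatenating paths of the same leg by edges from last to first vertices.

Whether the result is a partial solution depends only on the two signatures and the added edges, and so does its signature. By Lemma 3(b), each modified leg meets each box of the hierarchy in at most $4g+9$ subpaths. Induction up the hierarchy shows that the signature of each such restriction is found.

Finally, list all stored solutions on $X$ in which every leg is a single path between its endpoints, and join the legs. One listed system has the same weights and padded lengths as the modified system. \qed

\subsection{Combining paths into routes}

For prices $y_i\ge0$, put $V_y(r)=\sum_{i\in r}(q_i(t_i)-y_i)^+$. Thus $V_0(r)=R(r)$. Nonzero prices are needed only in Section 4.

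\medskip
\textbf{Lemma 5}. Given $k$ and $y$, we can compute in time $|I|^{\poly(kT/\delta)}$ a list of $k$-tuples of disjoint routes with the following property. For any disjoint regular routes $r_1,\dots,r_k$, some listed tuple satisfies, for all $h$,
\[
C(r_h')\le C(r_h),\qquad V_y(r_h')\ge V_y(r_h)-12\delta R(r_h).
\]

\textbf{Proof}. Partition $[0,T]$ into \emph{slots}, namely the multiples of $\delta$ and the open intervals between them. If a site is visited in a slot, its window contains the closure of that slot.

Consider one of the routes $r$, with reward $R$. Its \emph{anchors} are the first and last sites visited in each slot, and the sites that yield more than $\delta R$. There are $O(T/\delta)$ anchors. Enumerate the anchors, their order and their slots. Also enumerate the power of two $\hat R\in(R/2,R]$, which lies in $[1/4,Q]$. Put $\kappa=\delta\hat R/n$.

Consecutive anchors in different slots are adjacent on $r$. Consecutive anchors in the same slot, with closure $[\tau,\tau']$, bound a \emph{piece}. For this piece, permit every site that is not an anchor of any route, has $[\tau,\tau']\subseteq[e_i,l_i]$, and satisfies $q_i(\tau')\le10\hat R$. The true inner sites are permitted, since they have $q_i(\tau')\le R+\delta\rho_i\le5R$. Define
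\[
v(i)=\lfloor (q_i(\tau)-y_i)^+/\kappa\rfloor,\qquad w(i)=\lceil q_i(\tau')/\kappa\rceil .
\]
Both weights are at most $10n/\delta$.

Let $B$ be the quantity that $r$ collects at its anchors. By regularity,
\[
B+\kappa\sum_{i\text{ inner}}w(i)\le R+\delta\sum_{i\in r}\rho_i+n\kappa\le R+5\delta R .
\]
For the analysis, delete inner sites one at a time until the left side is at most $R$. This is possible because $B\le R$. The sites deleted before the last one yield at most $5\delta R$ in total, and the last yields at most $\delta R$.

Apply Lemma 4 to the pieces of all $k$ routes together. Turn each listed system into routes by visiting every site as early as possible, but not before the left end of its slot. An inner site takes the slot of its piece. Discard the infeasible tuples.

Consider the correct guesses, and the listed system that Lemma 4 provides for the pieces left after the deletions. No piece has become longer, and no waiting occurs inside a piece. By induction, each anchor is visited no later than on $r$. Hence every site is visited in the closure of its slot, and all windows are met. The reward is at most $B+\kappa\sum w(i)\le R\le Q$, and the cost has not increased.

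It remains to bound the loss in $V_y$. Valuing visits at the left ends of their slots loses at most $4\delta R$. Rounding loses at most $\delta R$, the deletions at most $6\delta R$, and Lemma 4 at most $\delta R$. \qed

\subsection{Analysis}

The algorithm enumerates all collections of at most $m$ disjoint sequences of at most $16T$ sites, and schedules them by Lemma 2. For each collection, it applies Lemma 5 to the unused sites, with $y=0$ and every $k$ from $0$ to the number of unused vehicles. It returns the best solution found.

One collection consists of the short routes of the optimal solution, and on these we lose nothing. On a long route $r$ we lose at most $12\delta R(r)\le24\delta P(r)$, by \eqref{eq:long}. For $\delta\le\epsilon/48$, the profit is at least $(1-\epsilon/2)P^*\ge P^*/(1+\epsilon)$.

Irrational distances need some care. Use padded lengths when scheduling pieces and evaluating their costs. The proof of Lemma 4 bounds the padded lengths, so all guarantees remain valid. Every comparison then takes place in a field generated by $\poly(mT/\epsilon)$ square roots of rationals. For fixed parameters this field has constant degree, and exact comparisons take polynomial time. We have proved the following.

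\medskip
\textbf{Theorem 6}. MPRP-VS has a deterministic $(1+\epsilon)$-approximation algorithm with running time $|I|^{\poly(mT/\epsilon)}$. In particular, it has a PTAS for every fixed $m$ and $T$.

\section{General case}

Now let $m$ be part of the input. The algorithm has three steps.

1. Build a solution by greedily packing short routes.

2. For each $\theta\in\{0,\delta,2\delta,\dots,1\}$, choose $m$ possibly overlapping routes by distorted greedy with parameter $\theta$. Then assign each visited site to one of them.

3. Return the most profitable of these solutions.

\subsection{Packing short routes}

Step 1 repeatedly takes the most profitable short route on the unused sites, found by enumeration and Lemma 2. It stops after $m$ routes, or when no short route of positive profit remains.

\medskip
\textbf{Lemma 7}. If Step 1 earns $P_1$, then the short routes of the optimal solution earn at most $(16T+1)P_1$.

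\textbf{Proof}. Charge each optimal short route that meets a chosen route to the first chosen route it meets. It was available at that step, so its profit is no larger. Each chosen route is charged at most $16T$ times.

If a profitable optimal short route is uncharged, then $m$ routes were chosen, each at least as profitable as it. There are at most $m$ uncharged routes, so they earn at most $P_1$ in total. \qed

\subsection{Choosing routes and reassigning sites}

Fix $\theta$ and put $\omega_h=(1-\theta/m)^{m-h}$, with $\omega_m=1$. Start with $y=0$. In round $h=1,\dots,m$, the candidates are the routes listed by Lemma 5 for $k=1$ and the current $y$, the best singleton at each site that has one, and the empty route. The \emph{score} of a candidate $r$ is $\omega_hV_y(r)-C(r)$.

Choose a candidate $r_h$ whose score is within $\delta/(4m)$ of the largest, so that numerical evaluation suffices. For each $i\in r_h$, replace $y_i$ by $\max\{y_i,q_i(t_i)\}$. After the last round, keep each visited site only on one route that collects the most from it.

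\medskip
\textbf{Lemma 8}. Suppose some solution consists of regular routes and singletons, and has reward $R\ge1/4$ and cost $C$. Then this procedure earns at least $(1-e^{-\theta}-13\delta)R-\theta C$.

\textbf{Proof}. Let $F_h=\sum_i y_i$ after round $h$, with $F_0=0$. With the prices at the start of round $h$, we have $F_h-F_{h-1}=V_y(r_h)$. The routes of the given solution are disjoint, so their $V_y$-values sum to at least $R-F_{h-1}$. Pad that solution to $m$ routes with empty ones. By Lemma 5 and averaging, some candidate has score at least
\[
\tfrac1m\big(\omega_h(R-F_{h-1})-C-12\delta R\big).
\]
The largest score is also nonnegative, so it is at least $\theta$ times this expression.

Put $\Phi_h=\omega_hF_h-\sum_{j\le h}C(r_j)$. The difference $\Phi_h-\Phi_{h-1}$ is the score of $r_h$ plus $\frac\theta m\omega_hF_{h-1}$. Therefore
\[
\Phi_h-\Phi_{h-1}\ge\tfrac\theta m(\omega_hR-C-12\delta R)-\tfrac{\delta}{4m}.
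\]
Sum over $h$, using $\frac\theta m\sum_{h=1}^m\omega_h=1-(1-\theta/m)^m\ge1-e^{-\theta}$ and $\delta/4\le\delta R$. This gives the stated bound for $\Phi_m$. After the reassignment, the routes are feasible and disjoint, they collect $F_m$, and they cost no more than before. Their profit is thus at least $\Phi_m$. \qed

\subsection{Analysis}

Choose $\delta=\Theta(\epsilon/T^2)$ with $\delta\le\epsilon/(56(16T+5)^2)$.

Suppose the optimal solution has long routes, with total reward $R$ and total profit $P$. By \eqref{eq:long}, $R\le2P$. Lemma 8 with $\theta=1/2$ gives profit at least
\[
\tfrac38R-\tfrac12(R-P)=\tfrac12P-\tfrac18R\ge\tfrac14P .
\]
Together with Lemma 7, this gives the ratio $16T+5$.

Next let $\mu=P^*/R^*$, and define
\[
\psi(\mu)=\max_{0\le\theta\le1}\big(1-e^{-\theta}-(1-\mu)\theta\big),\qquad G(\mu)=\frac{\mu}{\psi(\mu)} .
\]
On $[0,1]$ we have $\theta-\theta^2/2\le1-e^{-\theta}\le\theta-\theta^2/3$. Hence $\mu^2/2\le\psi(\mu)\le\mu^2$, and so $1/\mu\le G(\mu)\le2/\mu$.

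If $\mu\le1/(16T+5)$, the ratio $16T+5$ is already at most $G(\mu)$. Otherwise, apply Lemma 8 to the whole optimal solution. The function maximized in $\psi$ is $1$-Lipschitz in $\theta$, so some grid value of $\theta$ earns at least $(\psi(\mu)-14\delta)R^*$. By the choice of $\delta$, this is at least $(1-\epsilon/2)\psi(\mu)R^*$. We obtain the following.

\medskip
\textbf{Theorem 9}. For arbitrary $m$, MPRP-VS has a deterministic algorithm with running time $|I|^{\poly(T/\epsilon)}$ and approximation ratio
\[
\min\{16T+5,\ (1+\epsilon)G(\mu)\},
\]
where $\mu$ is the margin of any optimal solution. The algorithm need not know $\mu$.

\medskip
Since $1/G(\mu)=\max_\theta\big(\theta-(\theta-1+e^{-\theta})/\mu\big)$, the function $G$ is nonincreasing. Direct calculation gives $G(1/3)<5.29$, $G(1/2)<3.26$ and $G(1)=e/(e-1)$.

The margin can sometimes be bounded from the input. Suppose $Q\ge3T$ and $q_i(l_i)\ge3T$ for all $i$. Any nonempty route can then be replaced by a delayed visit to one of its sites, which earns at least $T$. So every nonempty optimal route has profit at least $T$ and cost at most $2T$. Hence $\mu\ge1/3$, and we obtain the ratio $5.3$ for every $m$.

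The proofs also apply to constant positive integer supplies. Put $\rho_i=0$ and $q_i(t)=q_i$. Every nonempty route is then regular and has at most $R(r)$ sites, so Lemma 1 is not needed, and the rest is unchanged.

\medskip
\textbf{Corollary 10}. Theorems 6 and 9 hold for MPRP with $m$ vehicles and positive integer supplies that are collected in full.

\section{Lower bounds}

We reduce from the following numerical problem. There are $N$ nonempty \emph{layers} of items, where $N\ge5$ is odd. Each item has an integer label, and all labels in layers $1$ and $N$ are zero. A \emph{transversal} takes one item from each layer. It is \emph{balanced} if its labels sum to zero. We build instances with horizon $4N$ in which only balanced transversals give profitable routes.

\subsection{Placing the sites}

Number the items from $1$. Let $M$ bound both their number and the absolute values of their labels. Put $\zeta=(NM)^{-c_1}$ and $\lambda=\zeta^3$, where $c_1$ is a large absolute integer constant. We write $x\approx x'$ if $|x-x'|\le(NM)^{O(1)}\zeta^2$, with an exponent independent of $c_1$. We choose $c_1$ so that all these errors are below $\zeta/10$.

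Let $\gamma\in\{-3N,4\}$ be a parameter. Put $b_j=1/16$ for $j<N$, and $b_N=\zeta$. Item $i$, with label $a$ in layer $j$, becomes a site with window $[3N+j-1,\,3N+j]$ at the point $(3N+j-\lambda^2u_i,\ \lambda Y_i)$, where
\begin{gather*}
u_i=\frac{j-1}2+b_j+\big(2(N-j)-1+\gamma\big)\zeta a,\\
z_i=\zeta a+\zeta^2i,\qquad
Y_i=\begin{cases}-z_i,&j\text{ odd},\\ 1+z_i,&j\text{ even}.\end{cases}
\end{gather*}
The depot is at the origin. Note that $0<u_i\le N$, and that the coordinates have $O(\log(NM))$ bits.

\medskip
\textbf{Lemma 11}. A route visits at most one site of each layer, in increasing order of layers. Suppose a vehicle leaves at time $0$ and follows a transversal with label sum $A$, without waiting. Write its arrival time in layer $j$ as $3N+j-\lambda^2\sigma_j$. Then $\sigma_j>\max\{0,\sigma_N\}$ for $j<N$, and
\[
\sigma_N\approx\zeta(1-2A),\qquad \sum_{j<N}\sigma_j\approx\frac{N-1}{16}+\gamma\zeta A .
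\]
The same holds if the vehicle first passes through a point $(x_0,0)$ with $0\le x_0\le3N$.

\textbf{Proof}. A site of layer $j$ can be visited only during $[3N+j-N\lambda^2,\,3N+j]$, because of its distance from the depot. Two sites of one layer are at least $\lambda\zeta^2>N\lambda^2$ apart. This proves the first claim.

Let $a_1,\dots,a_N$ be the labels of the transversal. An edge with horizontal extent $\Delta_1\ge1/2$ and vertical extent $\Delta_2=O(\lambda)$ has length
\[
\Delta_1+\Delta_2^2/(2\Delta_1)+O(\lambda^4).
\]
For sites $i,i'$ in layers $j-1$ and $j$, we have $\Delta_1=1+O(N\lambda^2)$ and $\Delta_2=\lambda(1+z_i+z_{i'})$. Hence
\[
(\text{length}-\Delta_1)/\lambda^2\approx\tfrac12+\zeta(a_{j-1}+a_j).
\]
For the edge from the axis to layer $1$, and for the edge from layer $N$ back to the depot, this quantity is $\approx0$. Summing along the route and using $a_1=0$, we get
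\[
\sigma_j\approx b_j+\zeta\Big(\big(2(N-1-j)+\gamma\big)a_j-2\sum_{h<j}a_h\Big).
\]
Since $a_N=0$, this gives the formula for $\sigma_N$. In the sum over $j<N$, each $a_h$ with $h<N$ has coefficient $\gamma\zeta$. Finally, every $\sigma_j$ differs from $b_j$ by $O(NM\zeta)$, which gives the inequalities. \qed

\medskip
The starts of the windows never force a vehicle to wait. So a transversal can meet all its windows if and only if $\sigma_N\ge0$, that is, if and only if $A\le0$.

\subsection{Identifying the profitable routes}

We exclude $A<0$ in two different ways.

\emph{Type I.} Take $\gamma=-3N$, give every site rate $8$, and set $Q=8N$. Here $\alpha=1$, and by Lemma 11 the capacity never restricts a route.

\emph{Type II.} Take $\gamma=4$, give every layer site rate $4$, and set $Q=8N+1$. Add $m$ \emph{bulk sites} with rate $2$ and window $[N-1,3N]$. Place them all at $(x_0,0)$, where $x_0=3N-\frac12+\lambda^2(N-1)/8$.

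\medskip
\textbf{Lemma 12}. In both types, every profitable route consists of a balanced transversal, preceded in Type II by one bulk site. Each such sequence is feasible. Its best profit lies within $\lambda^2\zeta/10$ of $\lambda^2\zeta(8N-6)$ in Type I, and is $1+O(N\lambda^2)$ in Type II.

\textbf{Proof}. A route with $h\ge1$ layer sites reaches layer $h$ or beyond. It therefore costs at least $6N+2h-2N\lambda^2$.

\emph{Type I.} The reward is at most $8h$, so the profit is negative for $h<N$. Consider a transversal with $A\le0$. The last deadline allows no visit to be delayed by more than $\lambda^2\sigma_N$. By Lemma 11, all visits can be delayed by exactly that much. The best reward is thus
\[
8N-8\lambda^2\sum_{j<N}(\sigma_j-\sigma_N).
\]
The cost $C$ satisfies $(8N-C)/\lambda^2\approx\sigma_N+\frac{N-1}2+\zeta$. Hence the best profit $P$ satisfies
\[
\frac P{\lambda^2}\approx\frac{N-1}2+\zeta+(8N-7)\sigma_N-8\sum_{j<N}\sigma_j
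\approx\zeta\big(8N-6+(8N+14)A\big).
\]
This is negative for $A\le-1$, and has the claimed value for $A=0$.

\emph{Type II.} A bulk site yields between $4N+1$ and $4N+2$, so a route contains at most one. A nonempty route without a bulk site loses money, and so does a bulk site alone.

Now consider a bulk site together with $h\ge1$ layer sites. The bulk site comes first, because of its deadline. It must be left by time $x_0+N\lambda^2$, or no layer site can be reached in time. The profit is then at most $1-2(N-h)+O(N\lambda^2)$, which is negative for $h<N$.

For $h=N$, the windows require $A\le0$. The least possible reward is attained without waiting, and equals
\[
R^-=8N+1+\lambda^2\Big(\frac{N-1}4-4\sum_{j\le N}\sigma_j\Big).
\]
By Lemma 11, $(R^--Q)/\lambda^2\approx-4\zeta(1+2A)$. So $R^-\le Q$ exactly when $A\ge0$. For $A=0$ the route is feasible, with reward $8N+1+O(N\lambda^2)$ and cost $8N+O(N\lambda^2)$. \qed

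\subsection{Analysis}

In $k$-dimensional matching, we seek a largest set of disjoint hyperedges in a $k$-partite $k$-uniform hypergraph. We use two known results, for every sufficiently large fixed $k$. No polynomial-time algorithm has ratio $c_2k/\log k$, for an absolute constant $c_2>0$, unless $\mathrm P=\mathrm{NP}$ \cite{HSS}. None has ratio $k/13$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ \cite{LST}.

Given $T$, let $N$ be the largest odd integer with $4N\le T$, and put $k=N-3$. Take a hypergraph with edge set $E$, and number its vertices. Make one layer for each of the $k$ parts, giving vertex $v$ the label $2^v$. Make one more layer for the hyperedges, giving $f\in E$ the label $-\sum_{v\in f}2^v$. Put $|E|$ zeros in each of the two end layers, and set $m=|E|$.

A transversal is balanced exactly when its vertices form its hyperedge. Disjoint balanced transversals therefore correspond to matchings. By Lemma 12, within either type their best profits are positive and differ by a factor less than $2$. A ratio $\varrho$ for MPRP-VS thus yields a ratio $2\varrho$ for $k$-dimensional matching. In Type II, an optimal solution has margin at least $1/(9N)\ge1/(3T)$.

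For one vehicle we use the standard splitting of Subset Sum into lists. By the sparsification lemma \cite{IPZ} and the usual reduction from 3-SAT, ETH gives a constant $c_3>0$ such that Subset Sum on $s$ numbers of $O(s)$ bits cannot be solved in time $O(2^{c_3s})$. Split the numbers into $k$ nearly equal groups, and list the subset sums of each group in one layer. Add a layer containing the negated target, and two end layers containing a zero. Take $m=1$.

The resulting Type I instance has size $2^{\lceil s/k\rceil}\poly(s)$. Any algorithm with a finite ratio must return a balanced transversal if one exists, so it decides Subset Sum. Since $k\ge T/5$ for large $T$, it cannot run in time $O(|I|^{c_3T/6})$. We have shown the following.

\medskip
\textbf{Theorem 13}. There is a constant $c>0$ such that the following hold for every sufficiently large fixed $T$.

(a) With $m$ in the input, MPRP-VS has no polynomial-time approximation with ratio $cT/\log T$ unless $\mathrm P=\mathrm{NP}$, and none with ratio $cT$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds for instances with equal rates, unit-length windows and a capacity that never binds. It also holds, separately, for instances with margin at least $1/(3T)$.

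(b) Under ETH, no algorithm with a finite ratio runs in time $O(|I|^{cT})$, even for $m=1$ and $\alpha=1$.

\medskip
For instances with margin at least $\mu$, apply (a) with the horizon $\min\{T,\lfloor1/(3\mu)\rfloor\}$. This gives the lower bound $\Omega(\min\{T,1/\mu\})$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, which matches Theorem 9 up to a constant factor. Since the capacity never binds in Type I, the bounds in terms of $T$ also hold if vehicles may leave goods behind, as in \cite{AD}.

\section{Conclusions and Future Work}

For a fixed horizon, MPRP-VS has a PTAS whenever the fleet size is fixed. For arbitrary fleets, the best polynomial-time ratio is $\Theta(\min\{T,1/\mu\})$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

The exponents of our running times are large. Theorem 13(b) leaves room for a scheme running in time $f(m,T,\epsilon)\,|I|^{O(T)}$, and we do not know whether one exists. It is also open whether the ratio $e/(e-1)$ can be improved for arbitrary fleets as the margin tends to $1$.

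\end{document}
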